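# State Complexity of Locally Threshold Testable Languages in Strict Sense: Bounds for the Inference Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how large the automata for the $(k,r)$-*TTSS* languages of Ruiz, España and García have to be. Let $q$ be the size of the alphabet, let $q,k,r\ge2$, and put $N=q^{k-1}$ and $D=q^k-q^{k-1}$. A language built from a de Bruijn sequence needs exactly $Nr^D+(N-1)/(q-1)$ states, and every language in the family can be accepted with $O(Nr^{D+1})$ states. Once $N$ is large enough in terms of $r$, the first number is the exact maximum if and only if $q\ge5$. We then turn to inference from positive data. For each fixed $r$, the state-merging algorithm of those authors makes $\Theta(q^kr^D)$ prediction errors in the worst case. Moreover, the smallest $(k,r)$-*TTSS* language containing a suitable single word cannot be obtained by any merging of states from fewer than $\sqrt D\,r^{D-1}/5$ examples.

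## 1 Introduction

A $k$-testable language in strict sense is accepted by an automaton that remembers the last $k-1$ letters. Over $q$ letters this automaton has $O(q^{k-1})$ states, and it is easily inferred from positive data [4].

Ruiz, España and García [10] extended the family by allowing upper bounds, smaller than a threshold $r$, on the number of occurrences of factors of length at most $k$. They gave two inference algorithms for the resulting $(k,r)$-*TTSS* languages. The first builds the smallest such language containing the sample. Its state set has a counter for each restricted factor, which allows about $q^{k-1}r^{q+\dots+q^k}$ states. The second, $(k,r)$-TTSSI, merges states of the prefix tree acceptor, and saves time at the price of more data. Their paper does not determine how many states or how much data are really needed.

Other work on threshold testability concerns infinite words [13], decision procedures [11] and separation [9]. The results closest to ours come from counting vectors of factor frequencies. Put $N=q^{k-1}$ and $D=q^k-q^{k-1}$. For fixed $q$ and $k$, the words of length $n$ give $\Theta(n^D)$ such vectors, as shown by Jacquet, Knessl and Szpankowski [5] and by Karhumäki, Saarela and Zamboni [6]. Rates for growing $k$ are studied in [2]. The exponent $D$, and the treatment of frequencies as flows in the de Bruijn graph, come from that work. It does not tell us which choice of restricted factors gives the largest automaton.

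For $q,k,r\ge2$ we construct a language whose minimal automaton has exactly

$$M=Nr^D+\frac{N-1}{q-1}$$

states. It restricts all the words of length $k$ except those that occur in a cyclic de Bruijn sequence of order $k-1$. Our main result is that, when $N$ is large in terms of $r$, **the maximum over all $(k,r)$-*TTSS* languages equals $M$ if and only if the alphabet has at least five letters**. In that case the unrestricted factors of every extremal language come from a de Bruijn sequence. (Such sequences are also extremal for a different problem, the state complexity of the set of conjugates of a word [3].) For all $q,k,r\ge2$, the maximum is within a factor $O(r)$ of $M$.

The same estimates apply to inference. They give the worst-case number of prediction errors of $(k,r)$-TTSSI up to a factor $O(r)$. They also show that its worst-case sample size, which is doubly exponential in $k$, cannot be reduced by more than a factor $O(r^2q^{k/2})$ by any other way of merging states.

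## 2 Preliminaries and Notation

Throughout, $|\Sigma|=q$ and $q,k,r\ge2$. The numbers $N$, $D$ and $M$ are as above, and $N'=(N-1)/(q-1)$ is the number of words shorter than $k-1$. Implied constants are absolute unless we say otherwise.

### 2.1 Formal languages

We write $|x|_w$ for the number of occurrences of $w$ as a factor of $x$. The suffix of length $k-1$ of $x$ is $f(x)$, with $f(x)=x$ for shorter words.

A language $L$ is $(k,r)$-*TTSS* [10] if there are sets $I,F\subseteq\Sigma^{k-1}$, a set $T$ of nonempty words of length at most $k$, and a function $g:T\to\{0,\dots,r-1\}$ such that, for $|x|\ge k-1$,

$$x\in L\iff x\in I\Sigma^*\cap\Sigma^*F\ \text{ and }\ |x|_w\le g(w)\text{ for all }w\in T.$$

All our lower bounds use $T\subseteq\Sigma^k$.

Transition functions may be partial. Thus the size $\mathrm{sc}(L)$ of the minimal deterministic automaton of $L$ is the number of nonempty quotients $x^{-1}L$. Let $\mathrm{sc}(q,k,r)$ be its maximum over the $(k,r)$-*TTSS* languages.

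### 2.2 Inference from positive data

For a finite sample $S$, let $T(S)$ be the set of nonempty words of length at most $k$ that occur fewer than $r$ times in each word of $S$. The smallest $(k,r)$-*TTSS* language containing $S$ is denoted by $L_{k,r}(S)$. It is defined by the prefixes and suffixes of $S$, the set $T(S)$, and $g(w)=\max_{x\in S}|x|_w$.

The algorithm $(k,r)$-TTSSI starts from the prefix tree acceptor $PTA(S)$. It merges prefixes $x,y$ when $f(x)=f(y)$ and $|x|_w=|y|_w$ for all $w\in T(S)$. The class of $x$ is final when $f(x)\in f(S)$. The resulting language contains $S$ and is contained in $L_{k,r}(S)$ [10].

More generally, a *merging of* $PTA(S)$ is any automaton, possibly nondeterministic, obtained by identifying states of $PTA(S)$ and possibly adding final states. Following Pitt [8], a learner makes a *prediction error* when its current hypothesis rejects the next example.

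### 2.3 The de Bruijn graph

The graph $G$ has vertex set $\Sigma^{k-1}$ and edge set $\Sigma^k$. An edge goes from its prefix to its suffix of length $k-1$. We identify words of length at least $k-1$ with walks. The graph is Eulerian and has Hamiltonian cycles, which are the cyclic de Bruijn sequences of order $k-1$.

For a nonempty proper set $W$ of vertices, $\partial W$ denotes the number of edges leaving $W$. The same number of edges enter $W$.

**Lemma 1.**

1. *Let $a\ne b$ be letters. If $\partial W=1$, then $W$ contains $a^{k-1}$ or $b^{k-1}$.*
2. *If $|W|\le N/2$, then $\partial W\ge q|W|/(2\lceil\log_2(2|W|)\rceil)$.*
3. *If $|W|<2^{k-1}$, some vertex of $W$ receives at least $q-1$ edges from outside $W$. If also $|W|\ge2$, then $\partial W\ge2q-3$.*

*Proof.* (1) One of the letters, say $a$, is not the last letter of the edge leaving $W$. Appending $a$ repeatedly therefore stays in $W$, and it leads to $a^{k-1}$.

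(2) Let $t=\lceil\log_q(2|W|)\rceil\le k-1$. The $q^t$ walks of length $t$ from a vertex end at different vertices. Hence at least $|W|q^t/2$ such walks start in $W$ and end outside it. Each edge lies on at most $tq^{t-1}$ walks of length $t$.

(3) Otherwise every vertex of $W$ receives two edges from $W$. Then at least $2^{k-1}$ walks of length $k-1$ inside $W$ end at a given vertex. They start at different vertices, which is a contradiction. For the last assertion, let $z$ be the vertex just found and apply the first assertion to $W-\{z\}$. This gives a second vertex with at least $q-2$ edges from outside $W$. □

Given $R\subseteq\Sigma^k$, we call the edges in $R$ *restricted* and the other edges *free*. The *count vector* of a word is $\mathbf v(x)=(|x|_e)_{e\in R}$. Put

$$Q(R)=\{(f(x),\mathbf v(x)):\ |x|\ge k-1,\ \mathbf v(x)\in\{0,\dots,r-1\}^R\}.$$

Vectors are ordered coordinatewise, and $\bar{\mathbf v}$ has coordinates $r-1-\mathbf v_e$.

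**Lemma 2.** *Let $L$ be defined by $(I,F,T,g)$, and let $R$ be the set of edges having a factor in $T$. Then $\mathrm{sc}(L)\le N'+|Q(R)|$. If $T=T(S)$, the same bound holds for the number of states output by $(k,r)$-TTSSI on $S$.*

*Proof.* For $|x|\ge k-1$ and $w\in T$,

$$|x|_w=|f(x)|_w+\sum_{e\in w\Sigma^{k-|w|}}|x|_e ,$$

and all the edges in the sum are restricted. If $x^{-1}L\neq\emptyset$, then $x$ begins with a word of $I$ and $(f(x),\mathbf v(x))\in Q(R)$. This pair determines the corresponding pair of every extension $xy$, so by the identity it determines $x^{-1}L$. When $T=T(S)$ we have $R\subseteq T(S)$, and the identity shows that two prefixes of length at least $k-1$ are merged exactly when their pairs agree. □

### 2.4 Sums of uniform variables

For $i=0,1$, let $n_i(d)$ count the solutions of $a_1+\dots+a_d-b_1-\dots-b_d=i$ in $\{0,\dots,r-1\}$. Inclusion and exclusion gives

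$$n_i(d)=\sum_{j=0}^{d-1}(-1)^j\binom{2d}{j}\binom{(d-j)r+d-1-i}{2d-1}.$$

**Table 1.** Values for $d\le4$.

| $d$ | $n_0(d)$ | $n_0(d)+n_1(d)$ |
|---|---|---|
| 1 | $r$ | $2r-1$ |
| 2 | $(2r^3+r)/3$ | $(4r^3-r)/3$ |
| 3 | $(11r^5+5r^3+4r)/20$ | $(11r^5-r)/10$ |
| 4 | $(151r^7+70r^5+49r^3+45r)/315$ | $(302r^7+35r^5-7r^3-15r)/315$ |

The last column exceeds $r^{2d-1}$ for $d\le3$, but is smaller than $r^{2d-1}$ for $d=4$. With $d=q-1$, this is the reason for the boundary at five letters.

A *signed sum* is a sum, with coefficients $\pm1$, of independent variables uniform on $\{0,\dots,r-1\}$. Changing the signs only translates its distribution. Let $\phi(\theta)=|r^{-1}\sum_{j=0}^{r-1}e^{2\pi ij\theta}|$, and put

$$\alpha_1=1,\qquad \alpha_m=r\int_0^1\phi(\theta)^m\,d\theta\quad(m\ge2).$$

**Lemma 3.**

1. *A signed sum of $m$ variables takes any given value with probability at most $\alpha_m/r$. For fixed $r$, the sequence $\alpha_m$ is nonincreasing and tends to zero.*
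2. *We have $\alpha_3^2\le3/4$, $\alpha_4\le3/4$ and $\alpha_7\alpha_8<1/3$.*
3. *A signed sum of at least eight variables lies in a given pair of consecutive integers with probability less than $1/r$.*

*Proof.* By Parseval's identity, $\alpha_{2d}=n_0(d)/r^{2d-1}$. Table 1 gives $\alpha_2=1$, $\alpha_4\le3/4$, $\alpha_6\le5/8$ and $\alpha_8\le35/64$.

Part (1) follows from Fourier inversion, the bound $\phi\le1$ and dominated convergence; the case $m=1$ is immediate. The Cauchy–Schwarz inequality gives $\alpha_3^2\le\alpha_2\alpha_4$ and $(\alpha_7\alpha_8)^2\le\alpha_6\alpha_8^3<1/9$, which proves (2).

For (3), condition on all but eight variables. The remaining sum is symmetric and unimodal, being a convolution of such distributions. The probability is therefore at most $(n_0(4)+n_1(4))/r^8<1/r$. □

## 3 Languages Defined by a Cycle

Let $C$ be a simple directed cycle of $G$, with $|C|$ vertices, and let $R$ be the set of edges not on $C$. The language

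$$H_C=\{x\in\Sigma^*:\ |x|_e<r\text{ for all }e\in R\}$$

is $(k,r)$-*TTSS*.

Call $\mathbf v\in\{0,\dots,r-1\}^R$ *admissible* if $\mathbf v$ is the count vector of a walk ending on $C$, and $\bar{\mathbf v}$ is the count vector of a walk starting on $C$. Moving along $C$ changes no count. So for each admissible $\mathbf v$ and each vertex $u$ of $C$ we can choose:

- a word $x_{u,\mathbf v}$ that ends in $u$ and has count vector $\mathbf v$;
- a walk from $u$ that has count vector $\bar{\mathbf v}$ and follows $C$ for its first $k-1$ steps. We write $y_{u,\mathbf v}$ for the letters that this walk appends to $u$.

The word $y_{u,\mathbf v}$ by itself has count vector $\bar{\mathbf v}$, and $x_{u,\mathbf v}y_{u,\mathbf v}\in H_C$. The next lemma uses the fooling set method [1].

**Lemma 4.** *The words $x_{u,\mathbf v}$ have different nonempty quotients in $H_C$. If a nondeterministic automaton accepts all the words $x_{u,\mathbf v}y_{u,\mathbf v}$ and accepts only words of $H_C$, it has at least as many states as there are pairs $(u,\mathbf v)$.*

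*Proof.* Suppose that $x_{u',\mathbf v'}y_{u,\mathbf v}$ and $x_{u,\mathbf v}y_{u',\mathbf v'}$ both belong to $H_C$. The first has count vector at least $\mathbf v'+\bar{\mathbf v}$, so $\mathbf v'\le\mathbf v$. By symmetry $\mathbf v'=\mathbf v$. Consequently the first $k-1$ letters of $y_{u,\mathbf v}$, read from $u'$, use only edges of $C$. They lead to the same vertex from $u'$ as from $u$, so $u'=u$.

Thus two different pairs cannot share a quotient. Nor can they share the state reached after $x_{u,\mathbf v}$ on an accepting run of $x_{u,\mathbf v}y_{u,\mathbf v}$. □

**Proposition 1.** *If $C$ is Hamiltonian, then $\mathrm{sc}(H_C)=M$.*

*Proof.* Here $|R|=D$, so Lemma 2 gives the upper bound. Every vector is admissible, and Lemma 4 gives $Nr^D$ quotients of words of length at least $k-1$.

To separate the short words, observe that $x^{-1}H_C$ determines

$$Y(x)=\{u\in\Sigma^{k-1}:xu\,y_{u,\mathbf 0}\in H_C\}=\{u\in\Sigma^{k-1}:\mathbf v(xu)=\mathbf 0\}.$$

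If $|x|\ge k-1$, then $|Y(x)|\le1$. If $|x|=i<k-1$, then $Y(x)$ consists of the vertices reached in $i$ steps along $C$ from the vertices with prefix $x$. Its size $q^{k-1-i}\ge2$ determines $i$, and going back $i$ steps from any of its elements determines $x$. This gives $N'$ further quotients. □

*Example 1.* For $\Sigma=\{a,b\}$ and $k=r=2$, the Hamiltonian cycle has edges $ab$ and $ba$. The language $H_C$ consists of the words with at most one $aa$ and at most one $bb$. It needs nine states.

Over a small alphabet, a slightly shorter cycle does better.

**Proposition 2.** *If $q\le4$ and $N\ge50$, then $\mathrm{sc}(q,k,r)\ge\frac{17}{16}(N-2)r^D>M$.*

*Proof.* The second inequality holds because $\frac{17}{16}(N-2)\ge N+1$ and $N'<r^D$. For the first, by Lemma 4, we need a cycle with $|C|\ge N-2$ and at least $\frac{17}{16}r^D$ admissible vectors. We count these vectors by contracting $C$ to a point and applying Euler's criterion for the existence of a walk.

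Suppose first that $(q,r)\ne(2,2)$. In a Hamiltonian cycle, the predecessor of $z=a^{k-1}$ has an edge to the successor of $z$. Use it to bypass $z$. Now $|R|=D+1$. With $d=q-1$, the restricted edges at $z$ are a loop, $d$ entering edges and $d$ leaving edges. The other $D-2d$ coordinates are arbitrary.

A vector comes from a walk ending on $C$ exactly when the number of exits from $z$ minus the number of entries is $0$ or $1$, and the loop is not the only edge used at $z$. The last condition excludes $r-1$ assignments at $z$. The corresponding condition for $\bar{\mathbf v}$ excludes another $r-1$, while the balance condition for $\bar{\mathbf v}$ holds automatically. Hence the number of admissible vectors is

$$\frac{r\,(n_0(d)+n_1(d))-2(r-1)}{r^{2d}}\;r^D .$$

By Table 1, the fraction is at least $11/9$ for $d=1$ and $r\ge3$, at least $9/8$ for $d=2$, and at least $17/16$ for $d=3$.

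Now let $q=r=2$, and let $z_1,z_2$ be the two alternating words of length $k-1$. Delete these two edges from the de Bruijn graph on $\Sigma^{k-2}$. It remains balanced. It also remains connected: repeating the last letter leads to a constant word, and appending $b$'s leads from $a^{k-2}$ to $b^{k-2}$. An Eulerian circuit of this graph gives a cycle $C$ of $G$ missing exactly $z_1,z_2$.

Six restricted edges meet $\{z_1,z_2\}$. Two form a cycle between these vertices, and each $z_i$ has one edge from $C$ and one edge to $C$. The other $D-4$ coordinates are arbitrary. Of the assignments to the six edges, $1+8+1=10$ are balanced at both vertices. For each $i$, another $4+2=6$ have one excess exit at $z_i$ and are balanced at the other vertex. We must exclude only the assignment that uses just the cycle between $z_1$ and $z_2$, and its complement. This leaves $20\cdot2^{D-4}=\frac54\,2^D$ admissible vectors. □

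## 4 Largest Minimal Automaton of a $(k,r)$-*TTSS* Language

Let $R\subseteq\Sigma^k$ be arbitrary. A *component* is a connected component, ignoring directions, of the graph formed by all vertices and the free edges. If there are $c$ components, the number of free edges is $N-c+\beta$ for some $\beta\ge0$. Here $\beta=0$ exactly when the free edges form a forest. Thus

$$|R|=D+c-\beta .$$

Choose $\mathbf X$ uniformly from $\{0,\dots,r-1\}^R$, and put $\pi_u=\Pr[(u,\mathbf X)\in Q(R)]$. Then

$$|Q(R)|=r^{D+c-\beta}\sum_u\pi_u. \tag{1}$$

For a vertex set $W$, let $\Delta_W$ be the sum of the $\mathbf X_e$ over restricted edges entering $W$, minus their sum over restricted edges leaving $W$. All edges between different components are restricted. So if $\mathbf X$ is the count vector of a walk from $s$ to $u$, every component $K$ satisfies

$$\Delta_K=[u\in K]-[s\in K], \tag{2}$$

where brackets denote indicators. Define

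$$P=r^{c-1}\max_{(b_K)}\Pr[\Delta_K=b_K\text{ for every component }K].$$

There are $c$ choices for the component of $s$. Therefore

$$r^{c-1}\pi_u\le cP. \tag{3}$$

### 4.1 A bound for all values of the parameters

**Lemma 5.** *Order the components as $K_1,\dots,K_c$. Suppose that, for each $i\ge2$, there are $m_i\ge1$ edges, in either direction, between $K_i$ and the earlier components. Then $P\le\prod_{i=2}^c\alpha_{m_i}$.*

*Proof.* Reveal these groups of variables in the order $i=c,c-1,\dots,2$. At stage $i$, the value $\Delta_{K_i}$ is a known number plus a signed sum of $m_i$ new variables. Apply Lemma 3(1). □

**Lemma 6.** $P\le(3/4)^{(c-70)/162}$.

*Proof.* Contract each component to a node, and choose a rooted spanning tree of the resulting undirected multigraph. Listing parents before children gives $P\le1$ by Lemma 5. We may therefore assume $c>70$. Let $\ell$ be the number of leaves. We give two bounds, the first for trees with many leaves and the second for trees with few.

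List the internal nodes first, parents before children, and then the leaves in random order. By Lemma 1(1), all but at most two leaves meet at least four edges to other nodes. For such a leaf, fix its tree edge and two further edges. With probability at least $1/3$, it comes after the other ends of all three. Some order therefore has $m_i\ge3$ for at least $(\ell-2)/3$ indices, and

$$P\le(3/4)^{(\ell-2)/6}. \tag{4}$$

For the second bound, repeatedly choose a lowest node with at least $24$ remaining descendants, itself included, and remove these as a *cluster*. At most $23$ nodes remain at the end; add them to a cluster adjacent in the tree. Let $j$ be the number of clusters. Before the last addition, a cluster whose top has $h$ children contains at most $1+23h$ nodes. The sum of $h-1$ over all internal nodes is $\ell-1$. Hence

$$c\le23+j+23(j+\ell-1)=24j+23\ell. \tag{5}$$

Contract the clusters. Every cut of the new multigraph has at least $24$ vertices of $G$ on each side, so by Lemma 1(2) it has at least four edges in each direction. The theorem of Nash-Williams and Tutte [7], [12] implies that an $8$-edge-connected multigraph has four edge-disjoint spanning trees. Call them $\tau_1,\dots,\tau_4$.

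Give each cluster a variable $\theta\in[0,1]$, fixing one of these variables at zero. Let $\theta_e$ be the difference of the variables at the ends of $e$. By Fourier inversion and Hölder's inequality, the probability of any prescribed values of $\Delta$ on the clusters is at most

$$\int\prod_{i=1}^4\prod_{e\in\tau_i}\phi(\theta_e)\,d\theta\ \le\ \prod_{i=1}^4\Bigl(\int\prod_{e\in\tau_i}\phi(\theta_e)^4\,d\theta\Bigr)^{1/4}=\Bigl(\frac{\alpha_4}{r}\Bigr)^{j-1}.$$

The equality holds because the differences along a spanning tree are independent and uniform modulo $1$.

The values on the clusters do not depend on the $c-j$ edges of the original tree that lie inside clusters. Once all the other variables are fixed, at most one assignment to these edges gives prescribed values on all components. This contributes a factor $r^{-(c-j)}$, so

$$P\le(3/4)^{j-1}. \tag{6}$$

Finally, let $t=\max\{j-1,(\ell-2)/6\}$. Then (5) gives $c\le162t+70$, while (4) and (6) give $P\le(3/4)^t$. □

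**Proposition 3.** *There are absolute constants $\kappa$ and $\rho<1$ such that, for every $R$,*

$$|Q(R)|\le\kappa Nr^{D+1}\rho^{\,\left||R|-D\right|}.$$

*Proof.* By (1) and (3), $|Q(R)|\le Nr^{D+1}r^{-\beta}cP$. Lemma 6 gives $cP\le\kappa\rho^c$ for suitable constants with $1/2\le\rho<1$. Also $r^{-\beta}\le\rho^\beta$ and $\bigl||R|-D\bigr|\le c+\beta$. □

**Theorem 1.** *For all $q,k,r\ge2$, we have $\mathrm{sc}(q,k,r)\ge M$ and $\mathrm{sc}(q,k,r)=O(Nr^{D+1})$. The order of growth is $\Theta(Nr^D)$ for fixed $r$, and $\Theta(r^{D+1})$ for fixed $q$ and $k$, with constants depending on the fixed parameters.*

*Proof.* Lemma 2 and Propositions 1 and 3 give everything except the last lower bound. For that bound we use the lattice count of [6].

Take $R=\Sigma^k$ and $L=\{x:|x|_e<r\text{ for all }e\in R\}$. The integer edge vectors balanced at every vertex form a lattice of rank $D+1$, which contains the constant vectors. For fixed $q,k$ and $r\to\infty$, there are therefore $\Omega(r^{D+1})$ of them with all entries in $[1,r-2]$. For each such $\mathbf v$, both $\mathbf v$ and $\bar{\mathbf v}$ come from closed walks at a fixed vertex. The walk for $\mathbf v'$ followed by the walk for $\bar{\mathbf v}$ belongs to $L$ exactly when $\mathbf v'\le\mathbf v$. So different vectors give different quotients. □

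### 4.2 The exact value for five or more letters

**Proposition 4.** *For each $r\ge2$ there is $N_0(r)$ with the following property. If $q\ge5$ and $N\ge N_0(r)$, then $|Q(R)|<Nr^D$ unless the free edges form a directed Hamiltonian cycle.*

*Proof.* Fix $r$. Suppose there is a sequence of counterexamples $(q,k,R)$ with $q\ge5$ and $N\to\infty$. Bounds and limits below refer to this sequence, and we pass to subsequences when needed. By (1), each counterexample has a vertex $u$ with

$$\pi_u\ge r^{\beta-c}. \tag{7}$$

*Step 1: the number of components is bounded.* From (3) and (7), $cP\ge1/r$. Lemma 6 then bounds $c$, and (7) gives $\beta\le c$. We may assume that $c$ and $\beta$ are constant. In particular, $\pi_u$ is bounded away from zero.

*Step 2: one component contains almost all vertices.* Let $K$ be a component with $|K|\le N/2$. Given $u$, equation (2) leaves two possible values for $\Delta_K$, so $\pi_u\le2\alpha_{2\partial K}/r$. Hence $\partial K$ is bounded. By Lemma 1(2), both $|K|$ and $q$ are then bounded.

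It follows that one component $K_1$ contains all but a bounded number of vertices. If $c\ge2$, then $q$ is bounded and $k\to\infty$. In that case Lemma 1(3) eventually applies to every nonempty vertex set disjoint from $K_1$.

*Step 3: $\beta\ge1$.* Suppose that $\beta=0$, so that $K_1$ is a tree. Let $A$ be a part cut off from this tree by deleting one edge. That edge is the only free edge between $A$ and its complement in $G$. In a walk, the numbers of entries to $A$ and exits from $A$ differ by at most one. Hence $(u,\mathbf X)\in Q(R)$ implies

$$\varepsilon_A\Delta_A\le1, \tag{8}$$

where $\varepsilon_A=1$ if the free edge enters $A$, and $\varepsilon_A=-1$ otherwise. Here $\Delta_A$ is a signed sum of $m(A)=2\partial A-1$ variables, with mean $\pm(r-1)/2$.

Fix $j$. We claim that there are such parts $A_1,\dots,A_j$ for which $m(A_i)\to\infty$ and the correlations between different $\Delta_{A_i}$ tend to zero. There are two cases.

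- The maximum degree of the tree tends to infinity. Then $q\to\infty$, and the tree eventually has $j$ leaves. Take these as singletons $A_i$. We have $m(A_i)\ge2q-3$, and two of the sums share at most two variables.
- The degrees are bounded by a constant $h$. Put $t_i=\lceil N^{i/(j+1)}\rceil$. Root the tree, and let $A_i$ be the subtree at a lowest vertex with at least $t_i$ descendants, itself included. Then $t_i\le|A_i|\le ht_i$. By Lemma 1(2), eventually
$$\frac{qt_i}{2\lceil\log_2N\rceil}\le\partial A_i\le qht_i.$$
So $m(A_i)\to\infty$. For $i<l$, the correlation has absolute value at most $\sqrt{m(A_i)/m(A_l)}$, which tends to zero.

The variables $\mathbf X_e$ are independent and bounded. By the multivariate Lindeberg central limit theorem, the quantities $\varepsilon_{A_i}\Delta_{A_i}/\sqrt{m(A_i)}$ converge jointly to independent, centered, nondegenerate normal variables. The probability that all $j$ conditions (8) hold therefore tends to $2^{-j}$. Since $j$ is arbitrary, this contradicts Step 1.

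*Step 4: $c=1$.* By Step 3 and (7), $r^{c-1}\pi_u\ge1$.

If $c=2$, the small component $K$ has $2\partial K\ge2(q-1)\ge8$ by Lemma 1(3). Equation (2) confines $\Delta_K$ to two consecutive values. Lemma 3(3) gives $r\pi_u<1$, a contradiction.

If $c\ge3$, we order the components, starting with $K_1$. While more than two remain, apply Lemma 1(3) to their union, and take next a component with at least four edges from earlier components. The union of the last two has at least $2(2q-3)\ge14$ edges to or from earlier components. Take next one that has at least seven of these. The final component meets at least eight edges to or from the others. By (3) and Lemmas 3 and 5,

$$r^{c-1}\pi_u\le c\,\alpha_4^{\,c-3}\alpha_7\alpha_8<\frac c3\Bigl(\frac34\Bigr)^{c-3}\le1,$$

again a contradiction.

*Step 5: the free edges form a directed cycle.* We now have $c=\beta=1$ and $|R|=D$. Since $|Q(R)|\ge Nr^D$, every pair of a vertex and a vector belongs to $Q(R)$.

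The free edges form a connected graph with $N$ vertices and $N$ edges. Such a graph either has a leaf or is an undirected cycle. By assumption it is not a directed cycle. So there is a vertex $z$ of one of the following kinds.

- The free edges at $z$ are one or two entering edges. Choose a restricted edge entering $z$ that is not a loop. A walk whose count vector is the unit vector of this edge must end at $z$.
- The only free edge at $z$ is a leaving edge. Choose two restricted edges leaving $z$ that are not loops. No walk has the sum of their unit vectors as its count vector.

In both cases some pair is missing from $Q(R)$. This is the final contradiction. □

**Theorem 2.** *Let $q,k,r\ge2$ and $N\ge\max\{50,N_0(r)\}$. Then*

$$\mathrm{sc}(q,k,r)=q^{k-1}\,r^{\,q^k-q^{k-1}}+\frac{q^{k-1}-1}{q-1}$$

*if and only if $q\ge5$. In that case, whenever $(I,F,T,g)$ defines a language attaining the maximum, the words of length $k$ with no factor in $T$ are exactly the factors of length $k$ of a cyclic de Bruijn sequence of order $k-1$.*

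*Proof.* Let $q\ge5$. If the free edges form a Hamiltonian cycle, then $|R|=D$ and $|Q(R)|\le Nr^D$. Otherwise Proposition 4 gives strict inequality. Lemma 2 and Proposition 1 now give both assertions. For $q\le4$, use Proposition 2. □

The dependence of $N_0$ on $r$ is necessary, since for fixed $q$ and $k$ the maximum grows as $r^{D+1}$ by Theorem 1.

## 5 Cost of Inference from Positive Data

Fix a Hamiltonian cycle $C$ and a vertex $s$. Let $R$ be the set of edges outside $C$, and put $H=H_C\cap s\Sigma^*\cap\Sigma^*s$. In Section 3 we may choose every $x_{u,\mathbf v}$ to begin with $s$ and every $y_{u,\mathbf v}$ to end with $s$. So every nondeterministic automaton for $H$ has at least $Nr^D$ states.

One example determines this language. Let $z$ be the walk that starts at $s$, follows an Eulerian circuit $r-1$ times, and then follows $C$ once. Each restricted edge occurs $r-1$ times in $z$, and each edge of $C$ occurs $r$ times. Each shorter word is a prefix of an edge of $C$, so it occurs at least $r$ times. Hence

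$$L_{k,r}(\{z\})=H,\qquad |z|=(r-1)q^k+N+k-1.$$

An *increment* is a pair $(\mathbf v,e)$ with $\mathbf v\in\{0,\dots,r-1\}^R$, $e\in R$ and $\mathbf v_e<r-1$. Its *weight* is the sum of the entries of $\mathbf v$. There are $D(r-1)r^{D-1}\ge Dr^D/2$ increments. We write $\mathbf 1_e$ for the unit vector of $e$.

### 5.1 Size of the sample

**Theorem 3.** *If a merging of $PTA(S)$ accepts exactly $H$, then $|S|\ge\frac15\sqrt D\,r^{D-1}$.*

*Proof.* The words of $S$ give $|S|$ accepting paths that cover all states and transitions. For a state $p$, let $\mu(p)$ be the coordinatewise maximum of $\mathbf v(x)$ over the words $x$ leading to $p$. This vector is finite and does not decrease along transitions.

Let $(\mathbf v,e)$ be an increment. By inserting turns around $C$ before and after $e$, we obtain a word $xey\in H$ with

$$\mathbf v(x)=\mathbf v,\qquad \mathbf v(xe)=\mathbf v+\mathbf 1_e,\qquad \mathbf v(ey)=\bar{\mathbf v},\qquad \mathbf v(y)=\bar{\mathbf v}-\mathbf 1_e .$$

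Let $p$ and $p'$ be the states after $x$ and $xe$ on an accepting run. Clearly $\mu(p)\ge\mathbf v$. Since $ey$ is accepted from $p$, also $\mu(p)\le\mathbf v$. In the same way $\mu(p')=\mathbf v+\mathbf 1_e$. Some transition between $p$ and $p'$ therefore changes $\mu$ from $\mathbf v$ to $\mathbf v+\mathbf 1_e$.

Different increments give different transitions. A path contains at most one of these transitions for each weight. So $|S|$ is at least the number of increments of any one weight.

The weight of a uniformly random increment is distributed as a sum of $D$ independent variables, each of variance at most $r^2/12$. By Chebyshev's inequality, three quarters of the increments have their weights in a set of at most $4r\sqrt{D/12}+1\le1.6\,r\sqrt D$ integers. Some weight therefore has at least

$$\frac34\cdot\frac{Dr^D}{2}\cdot\frac1{1.6\,r\sqrt D}\ \ge\ \frac15\sqrt D\,r^{D-1}$$

increments. □

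*Example 2.* The experiments in [10] use eight letters. With $q=8$ and $k=r=2$, the word $z$ has $73$ letters. Every automaton for $L_{2,2}(\{z\})$ has at least $2^{59}$ states, and obtaining one by merging states takes more than $2^{55}$ examples.

### 5.2 Prediction errors

**Theorem 4.** *The maximum number of prediction errors of $(k,r)$-TTSSI, over all positive presentations of $(k,r)$-TTSS languages, is at least $q^kr^D/4$ and at most $O(q^kr^{D+1})$.*

*Proof.* For the lower bound the target is $H$. First present the walk from $s$ that goes $r$ times around $C$. From then on $T(S)=R$. Next take the increments in order of nondecreasing weight. For $(\mathbf v,e)$, present a walk from $s$ that accumulates the counts $\mathbf v$, traverses $e$, and returns to $s$ along $C$. No earlier example has traversed $e$ with current count vector $\mathbf v$. The required transition is therefore missing, and the word is rejected. This gives at least $Dr^D/2\ge q^kr^D/4$ errors.

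For the upper bound, divide any presentation into phases in which $R'=T(S)\cap\Sigma^k$ is constant. This set can only shrink. So there are at most $q^k+1$ phases, and their sets $R'$ have different sizes. Within a phase no transition or final state is lost. Each error after the first step of the phase adds a transition or a final state. By Lemma 2, the phase has at most $1+(q+1)(N'+|Q(R')|)$ errors.

By Proposition 3, the sum of $|Q(R')|$ over the phases is $O(Nr^{D+1})$. The other terms contribute $O(q^{2k})$, which is absorbed because $q^k\le2D\le r^D$. □

The hypotheses of $(k,r)$-TTSSI are contained in the target. By presenting rejected words for as long as any exist, we obtain for every target a sample of $O(q^kr^{D+1})$ words on which the algorithm is correct. This is within a factor $O(r^2q^{k/2})$ of the bound that Theorem 3 imposes on all merging algorithms.

Small targets do not remove the difficulty, even for learners that work in some other way, as long as their hypotheses stay inside the target.

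**Proposition 5.** *Consider a deterministic learner for $(k,r)$-TTSS whose hypotheses are automata, possibly nondeterministic, that accept only words of the target. There is a target with at most $kr$ states on which examples of length $O(rq^{2k})$ can force an error at every step, until the hypothesis has at least $Nr^D$ states.*

*Proof.* For $e\in R$, the language $L_e=\{x:|x|_e<r\}$ is $(k,r)$-*TTSS*. It needs at most $kr$ states: remember the count of $e$ and the longest suffix read that is a proper prefix of $e$.

Any finite sequence of words from $H_C=\bigcap_{e\in R}L_e$ begins a presentation of every $L_e$. The hypothesis on that sequence must therefore accept a subset of $H_C$. If it has fewer than $Nr^D$ states, it rejects some $x_{u,\mathbf v}y_{u,\mathbf v}$ by Lemma 4, and we present that word next. These words can be chosen of length $O(rDN)$, since any vertex of $C$ is reached from any other in fewer than $N$ free steps. □

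## 6 Conclusions

For every fixed $r\ge2$, the state complexity of the $(k,r)$-*TTSS* languages is $\Theta(q^{k-1}r^{q^k-q^{k-1}})$. When $q\ge5$ and $q^{k-1}$ is large in terms of $r$, we have found its exact value, which is attained through de Bruijn sequences. For two, three and four letters, and large $k$, the maximum exceeds that formula by a constant factor. The worst-case data requirement of $(k,r)$-TTSSI is doubly exponential in $k$, and no other state-merging algorithm avoids this.

Three questions remain open. We have not found the exact maximum for $q\le4$. Our proof gives no explicit value of $N_0(r)$. Finally, a factor $O(r^2q^{k/2})$ separates our two bounds on the size of the sample.
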